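# Exact minimization of half-products in smoothed polynomial time, with scheduling applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several NP-hard scheduling problems can be written as half-products and therefore have a fully polynomial time approximation scheme (FPTAS). We show that most of the standard examples can be solved *exactly* in expected time polynomial in $n$ and $\phi$, when their numerical data are drawn independently from arbitrary densities on $[0,1]$ bounded by $\phi$. This holds for completion time variance, weighted completion time on a fixed number of identical machines, weighted earliness-tardiness about an unrestrictive due date, and single-machine scheduling with controllable processing times. These objectives are quadratic in the random data, whereas the existing isolation lemmas need linearity. Our main result is an isolation theorem for quadratic objectives with polynomially bounded coefficients and integer linear part, whose Hessians map a basis of sparse, polynomially bounded integer vectors to vectors of the same kind. The two-machine make-span problem misses this condition by one vector, and the theorem is false for it.

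*Keywords:* Half-products; Smoothed analysis; Isolation lemma; Dynamic programming; Completion time variance

## 1. Introduction

A half-product (HP) is a function $-\sum_i p_ix_i+\sum_{i<j}q_ir_jx_ix_j$ of $n$ binary variables, with $q_i,r_i\ge 0$. Badics and Boros [2] proved that its minimization is NP-hard and has an FPTAS. Erel and Ghosh [10] improved the running time to $O(n^2/\varepsilon)$ and, under contextual assumptions, allowed an additive constant. They thereby treated six scheduling problems together:

- two-machine make-span (MAKS);
- two-machine weighted completion time (WCT);
- weighted earliness-tardiness (WET);
- scheduling with controllable processing times (CONT);
- completion time variance (CTV);
- agreeably weighted completion time variance (AWCTV).

All six are NP-hard; see [15] for CTV and [13] for CONT. Their exact dynamic programs (DP) take time polynomial in the magnitude of the data, not in its length [10,14]. For WCT on $m$ machines, Bringmann et al. [6] have recently reduced this time to $O(nU^{2m-2})$, where $U$ is the smaller of the largest processing time and the largest weight. Conditional lower bounds [5] show that a pseudo-polynomial dependence is unavoidable in the worst case.

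We ask whether this difficulty survives a little noise in the data. Following the smoothed analysis of Spielman and Teng [20], in the form used by Beier and Vöcking [4], call a random vector $\theta\in[0,1]^d$ *$\phi$-smooth* if its coordinates are independent and have densities bounded by $\phi$. For example, an adversary may confine each number to an interval of length $1/\phi$, in which it is then drawn uniformly.

The answer is well understood for objectives that are linear in the random data. Beier and Vöcking solved the knapsack problem in expected polynomial time [3]. They also showed that, for linear binary problems, smoothed polynomial time is equivalent to randomized pseudo-polynomial time [4]. Röglin and Teng [18] strengthened this to expected polynomial time. The last two results rest on isolation lemmas in the tradition of [17]: distinct solutions differ by at least one unit in the coefficient of some random number, so near-ties are rare. For parallel machines, smoothed analysis has been applied to the quality of heuristics [7].

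The linear argument can handle an HP with independently perturbed $p_i$, or CONT with perturbed compression costs. It does not apply to the other five problems, where every random number is multiplied by a combination of random numbers that depends on the schedule. The obstacle is real. MAKS is an HP with an FPTAS, but it is also number partitioning, and for Gaussian data that problem is hard under worst-case assumptions on lattices [21]. CTV, like MAKS, minimizes a positive semidefinite quadratic form in one number per job, so it might be expected to behave in the same way.

We show that it does not, and we identify the reason. In CTV, WCT, WET and CONT, the gradient of the cost with respect to the data is determined by linear identities that each involve only a few neighboring jobs. We call such families of objectives *local*.

In Section 2 we prove an isolation theorem for all local families (Theorem 1). In Section 3 we deduce that, for these families, additive approximation and exact solution with high probability are equivalent, provided that no two objectives differ by a nonzero constant (Theorem 2). We then turn a pseudo-polynomial DP into an algorithm that is always exact and whose running time has polynomial moments of every fixed order (Theorem 3). Theorems 4 and 5 apply this to CTV, WET, CONT and WCT on a fixed number of machines, with all data $\phi$-smooth. They also cover HP with adversarial $p$ and smooth $(q,r)$, and AWCTV with smooth processing times and polynomially bounded integer weights. We know of no earlier exact algorithm with smoothed polynomial running time for CTV, WCT or WET.

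## 2. Isolation

### 2.1. Local families

Let $X$ be a finite set of solutions, fixed before the data $\theta\in[0,1]^d$ are drawn. The cost of $x\in X$ is
$$f_x(\theta)=K_x+c_x^T\theta+\tfrac12\,\theta^TH_x\theta ,$$
where $H_x$ is symmetric and $K_x$ is an arbitrary real number. We call $(c_x,H_x)$ the *form* of $x$. A solution is *$\eta$-optimal* at $\theta$ if its cost exceeds the minimum by at most $\eta$.

Let $s\ge1$ be a constant and let $S\ge\max\{d,2\}$ be an integer, which measures the size of the instance. A vector is *short* if it is integer and has at most $s$ nonzero entries, each at most $S$ in absolute value. The family $\{f_x\}$ is *$(s,S)$-local* if the following hold for every $x$.

**(L1)** The vector $c_x$ is integer, and all entries of $c_x$ and $H_x$ are at most $S$ in absolute value.

**(L2)** There are $d$ linearly independent short vectors $a$ for which $H_xa$ is also short.

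Fix such vectors for each $x$ and call them its *basis*. Note that $H_x$ itself need be neither sparse nor integer. By (L1), the entries of $\nabla f_x$ are at most $2S^2$ in absolute value on the unit cube, so there
$$|f_x(\theta)-f_x(\theta')|\le 2S^3\|\theta-\theta'\|_\infty . \tag{1}$$

A *law* is a triple $(a,b,\gamma)$, where $a$ and $b$ are short and $\gamma$ is an integer with $|\gamma|\le sS^2$. Solution $x$ *obeys* it if $H_xa=b$ and $c_x^Ta=\gamma$, that is, if
$$a^T\nabla f_x(\theta)=b^T\theta+\gamma\qquad\text{for all }\theta\in\mathbb R^d. \tag{2}$$
Each basis vector of $x$ gives a law that $x$ obeys. However large $X$ is, the number $M$ of laws is $S^{O(1)}$.

In this section, $k\ge1$ is a fixed integer, $\theta$ is $\phi$-smooth, and $O(1)$ depends only on $s$ and $k$. Distances are Euclidean. All sets whose volume we take are semialgebraic, and hence measurable.

### 2.2. Two lemmas

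The first lemma says that the gradients of the near-optimal solutions lie close to a flat of small dimension. Its proof uses the change of variables of Minty [16].

**Lemma 1.** *Let $\eta,\tau>0$. Except with probability $(S\phi)^{O(1)}(\sqrt\eta/\tau)^k$, there is a subspace $V$ of dimension at most $k-1$ such that $\nabla f_x(\theta)-\nabla f_y(\theta)$ is within $2\tau$ of $V$ for all $\eta$-optimal $x$ and $y$.*

**Proof.** Let $g_0$ be the gradient of an $\eta$-optimal solution. For as long as possible, choose gradients $g_1,g_2,\dots$ of $\eta$-optimal solutions so that $g_i-g_0$ is farther than $\tau$ from the span of the earlier differences. If $g_k$ cannot be chosen, the span obtained serves as $V$.

Otherwise, the first $k$ differences span a parallelepiped of volume greater than $\tau^k$. By the Cauchy–Binet formula, its projection onto some set $I$ of $k$ coordinates has volume at least $\tau^kd^{-k/2}$.

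Fix $I$ and the coordinates of $\theta$ outside $I$. Write $z\in[0,1]^k$ for the remaining coordinates and $F(z)$ for the optimal cost. Let $P(z)$ be the convex hull of the gradients, with respect to $z$, of the solutions that are $\eta$-optimal at $z$. We must bound the volume of
$$Z=\{z:\operatorname{vol}P(z)\ge v\},\qquad v=\tau^kd^{-k/2}/k!.$$

Every $I\times I$ block of a Hessian has norm at most $\lambda=kS$. If $x$ is $\eta$-optimal at $z$ and has gradient $g$ there, then
$$F(z')\le f_x(z')\le F(z)+\eta+g^T(z'-z)+\tfrac\lambda2\|z'-z\|^2 .$$
The right side is affine in $g$, so the bound on $F(z')$ holds for all $g\in P(z)$. Adding the corresponding bound for $g'\in P(z')$ gives
$$0\le 2\eta+(g-g')^T(z'-z)+\lambda\|z'-z\|^2 .$$
In particular, $g-(\lambda+1)z=g'-(\lambda+1)z'$ implies $\|z-z'\|^2\le2\eta$.

Now consider the set
$$\{(z,\;g-(\lambda+1)z): z\in Z,\ g\in P(z)\}\subset\mathbb R^{2k}.$$
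Its volume is at least $v\operatorname{vol}Z$. On the other hand, its second component lies in a cube of side $S^{O(1)}$, and fixing that component confines $z$ to a set of diameter at most $\sqrt{2\eta}$. Its volume is therefore at most $S^{O(1)}\eta^{k/2}$.

It follows that $\operatorname{vol}Z\le S^{O(1)}(\sqrt\eta/\tau)^k$. The density of $z$ is at most $\phi^k$, and there are at most $d^k$ choices of $I$. □

In the linear case, solutions with close gradients have the same form. Here this need not be so, because a gradient may satisfy the laws of another solution by numerical coincidence. The next lemma controls such coincidences without a union bound over $X$.

Let $B$ be a set of laws that some solution obeys simultaneously. For $\theta\in\mathbb R^d$, let $x_B(\theta)$ be the cheapest solution that obeys all laws in $B$, with ties broken by a fixed order on $X$.

**Lemma 2.** *Let $\sigma>0$. Except with probability $(S\phi)^{O(1)}\sigma^k$, the following holds for every such $B$ with $|B|\le k-1$ and every $x\in X$. If $y=x_B(\theta)$ and*
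$$|a^T(\nabla f_x(\theta)-\nabla f_y(\theta))|\le\sigma\quad\text{for every basis vector $a$ of $x$}, \tag{3}$$
*then $H_x-H_y$ has rank at most $k-1$.*

**Proof.** Suppose that (3) holds and the rank is at least $k$. Multiplying $H_y-H_x$ by the basis of $x$ on the left and the basis of $y$ on the right preserves its rank. Hence there are $k$ basis laws $(a_i,b_i,\gamma_i)$ of $x$ and $k$ basis laws $(a'_j,b'_j,\gamma'_j)$ of $y$ for which the matrix
$$D_{ij}=a_i^T(H_y-H_x)a'_j=a_i^Tb'_j-b_i^Ta'_j$$
is nonsingular. The last expression shows that $D$ depends only on these laws and is integer. Thus $|\det D|\ge1$.

Let $B^+$ be $B$ together with the $k$ chosen laws of $y$. Since $y$ obeys $B^+$, we have $y=x_{B^+}(\theta)$. Define
$$\rho_i(\theta)=a_i^T\nabla f_{x_{B^+}(\theta)}(\theta)-b_i^T\theta-\gamma_i,\qquad i=1,\dots,k.$$
By (2) and (3), $\theta$ lies in $\mathcal E=\{\theta:\|\rho(\theta)\|_\infty\le\sigma\}$. This set is specified by fewer than $3k$ laws, with no further reference to $x$ or $y$. There are $S^{O(1)}$ specifications. It suffices to bound the probability of $\mathcal E$ for one of them, in which $|\det D|\ge1$ and the $a'_j$ are independent.

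Consider a flat $\theta(z)=\theta+\sum_jz_ja'_j$, $z\in\mathbb R^k$. For every solution $u$ that obeys $B^+$, (2) gives
$$\frac{\partial}{\partial z_j}f_u(\theta(z))={b'_j}^T\theta(z)+\gamma'_j .$$
The right side does not depend on $u$. All these costs therefore change by the same amount along the flat, and *the solution $x_{B^+}$ is constant on it*. Consequently $\rho(\theta(z))=\rho(\theta)+Dz$, and the set of $z$ with $\theta(z)\in\mathcal E$ has volume at most $(2\sigma)^k$. Since $\|a'_j\|\le sS$, the flat meets $\mathcal E$ in $k$-dimensional volume at most $(2\sigma sS)^k$.

Let $I$ be the union of the supports of the $a'_j$, so that $|I|\le sk$. Fix the coordinates of $\theta$ outside $I$. The flats above partition $\mathbb R^I$, and the projection of $[0,1]^I$ onto their orthogonal complement has volume $O(1)$. By Fubini's theorem, $\mathcal E$ meets $[0,1]^I$ in volume at most $S^{O(1)}\sigma^k$. The density on this cube is at most $\phi^{sk}$. □

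### 2.3. The isolation theorem

We now show that the form of each near-optimal solution is identified by at most $2(k-1)$ laws. The first group of laws is chosen as a barycentric spanner in the sense of [1].

**Theorem 1.** *For all $s,k\ge1$ there is a constant $C$ with the following property. Let $\{f_x\}$ be $(s,S)$-local, let $\theta$ be $\phi$-smooth, and let $\eta>0$. With probability at least $1-(S\phi)^C\eta^{k/4}$, the $\eta$-optimal solutions have at most $S^{C(k-1)}$ distinct forms. In particular, for $k=1$ they all have the same form.*

**Proof.** Put $\tau=\eta^{1/4}$ and $\sigma=2ksS\tau$. If $\sigma\ge1$, the claim is vacuous for large $C$, so assume $\sigma<1$. The conclusions of both lemmas hold except with probability $(S\phi)^{O(1)}\eta^{k/4}$. Fix a $\theta$ for which they hold, and let $V$ be as in Lemma 1.

Let $x$ be $\eta$-optimal. Project its basis vectors onto $V$, and let $\nu\le k-1$ be the dimension spanned by the projections. Choose basis vectors $a_1,\dots,a_\nu$ whose projections span a parallelepiped of maximum volume, and let $B(x)$ be the set of their laws. By Cramer's rule, for every basis vector $a$ of $x$ there are $\lambda_i\in[-1,1]$ such that $\bar a=a-\sum_i\lambda_ia_i$ is orthogonal to $V$. Also, $\|\bar a\|\le ksS$.

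We claim that (3) holds for every $\eta$-optimal $y$ that obeys $B(x)$. Let $e=\nabla f_x(\theta)-\nabla f_y(\theta)$. By (2), $a_i^Te=0$ for all $i\le\nu$. Since $e$ is within $2\tau$ of $V$,
$$|a^Te|=|\bar a^Te|\le ksS\cdot2\tau=\sigma ,$$
which proves the claim.

Take $y=x_{B(x)}(\theta)$. It costs no more than $x$, so it is $\eta$-optimal. By the claim and Lemma 2, $E=H_x-H_y$ has rank at most $k-1$. Choose basis vectors of $x$ whose images under $E$ form a basis of the range of $E$. Let $B'(x)$ be the set of their laws, so that $|B'(x)|=\operatorname{rank}E$.

Now suppose that $x'$ is also $\eta$-optimal, with $B(x')=B(x)$ and $B'(x')=B'(x)$. It leads to the same $y$. Put $E'=H_{x'}-H_y$, and let $U$ be the span of the vectors $a$ that occur in $B'(x)$. Both $x$ and $x'$ obey $B'(x)$, so $E$ and $E'$ agree on $U$.

By the choice of $B'$, each of $E$ and $E'$ maps $U$ bijectively onto its range. Their ranges are therefore equal. As the matrices are symmetric, their kernels are equal too, and this kernel is complementary to $U$. Hence $E=E'$ and $H_x=H_{x'}$.

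It follows that $\nabla f_x-\nabla f_{x'}=c_x-c_{x'}$. Apply the claim with $x'$ in place of $y$. For each basis vector $a$ of $x$, the integer $a^T(c_x-c_{x'})$ has absolute value at most $\sigma<1$, and so is zero. Thus $c_x=c_{x'}$.

The pair $(B(x),B'(x))$ therefore determines the form of $x$. There are at most $(M+1)^{2(k-1)}$ such pairs. □

### 2.4. Remarks

1. Linear objectives with bounded integer coefficients are local: take $H_x=0$ and the unit vectors as basis. Up to the exponents, Theorem 1 thus contains the isolation statements for perturbed linear objectives in [4,18].

2. Suppose that $f_x=\theta^TL_x^{-1}\theta$, where $L_x$ is symmetric with short columns and the entries of $2L_x^{-1}$ are at most $S$ in absolute value. The columns of $L_x$ then form a basis. An example is the energy dissipated by demands $\theta$ in a connected, grounded network $x$ of unit resistors with bounded degree. The link with scheduling is the classical fact that nonsingular symmetric matrices with entries $q_ir_j$, $i\le j$, have tridiagonal inverses [11].

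3. The number $d$ in (L2) cannot be lowered to $d-1$. MAKS is equivalent to minimizing $f_x=(x^T\theta)^2$ over $x\in\{-1,1\}^n$. Here (L1) holds, and $H_x$ annihilates the $n-1$ independent short vectors $x_1e_1-x_je_j$, $j\ge2$, where the $e_j$ are the unit vectors.

   Let $n$ be even, $\theta$ uniform and $\eta=2^{-n}$. At least $2^n/(n+1)$ vectors $x$ have coordinate sum zero. For each of them, $x^T\theta$ has a symmetric unimodal density on $[-n/2,n/2]$, so $f_x\le\eta$ with probability at least $2\sqrt\eta/n$. The expected number of $\eta$-optimal solutions is thus at least $2^{n/2}/n^{O(1)}$. Only two solutions share each form, so the conclusion of Theorem 1 with $k=4$ would bound this number by $n^{O(1)}$.

## 3. Exact minimization

We now consider a problem whose instances are $(s,S)$-local families, with $s$ fixed. Arithmetic operations and comparisons on the data have unit cost. Finite precision is discussed in Section 3.5.

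### 3.1. Exact minimization via an FPTAS

Our first consequence extends the equivalence of [4], in its bounded-error version, to quadratic objectives.

**Theorem 2.** *Suppose that solutions of the same form have the same constant $K_x$. Then the following are equivalent.*

(i) *Some randomized algorithm, given any $\theta\in[0,1]^d$ and $\eta,\delta\in(0,1)$, finds an $\eta$-optimal solution with probability at least $1-\delta$, in time polynomial in $S$, $1/\eta$ and $1/\delta$.*

(ii) *Some randomized algorithm, given $\phi$, $\delta$ and a $\phi$-smooth $\theta$, finds an optimal solution with probability at least $1-\delta$, in time polynomial in $S$, $\phi$ and $1/\delta$.*

**Proof.** Assume (i). Let $C$ be the constant of Theorem 1 for $k=1$, and put $\eta=(\delta/2)^4(S\phi)^{-4C}$. With probability at least $1-\delta/2$, every $\eta$-optimal solution is optimal. Run the algorithm with failure probability $\delta/2$.

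Assume (ii), and let $\theta^0$ be given. Draw $\theta$ uniformly from a cube of side $\eta/(4S^3)$ in $[0,1]^d$ that contains $\theta^0$. Then $\theta$ is $\phi$-smooth with $\phi=4S^3/\eta$. By (1), a solution that is optimal at $\theta$ is $\eta$-optimal at $\theta^0$. □

In the scheduling problems below, $K_x=0$ and all costs lie in $[0,S^3]$. Thus a single run of an FPTAS such as those of [10], with $\varepsilon=(\delta/(S\phi))^{C'}$ for a large enough constant $C'$, returns an optimal schedule with probability at least $1-\delta$.

### 3.2. Exact minimization via a DP

We next remove the possibility of error. Say that the problem *has a DP* if, for every $\theta$, there is a set $X(\theta)\subseteq X$ that contains an optimal solution and has the following property. Given $\theta$ and a point $\hat\theta\in[0,1]^d$ whose coordinates are multiples of $1/G$, we can build in time $(SG)^{O(1)}$ an acyclic network such that:

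- the source-sink paths correspond one-to-one to the members of $X(\theta)$;
- the path of $x$ has length $f_x(\hat\theta)$;
- both $x$ and $f_x(\theta)$ can be computed from the path within the same time bound.

As in [18], we refine the rounding until few candidates remain.

**Procedure EXACT:**

Step 0: Set $G=2$.

Step 1: Round $\theta$ up to multiples of $1/G$, obtaining $\hat\theta$. Build the network and compute all distances to the sink. Let $\hat F$ be the distance from the source.

Step 2: List the source-sink paths of length at most $\hat F+4S^3/G$, stopping if $G+1$ have been found.

Step 3: If there are at most $G$ such paths, deliver the listed solution with the least $f_x(\theta)$. Otherwise, double $G$ and return to Step 1.

**Theorem 3.** *Suppose that the problem has a DP and that at most $S$ solutions share any one form. Then EXACT delivers an optimal solution for every $\theta$. If $\theta$ is $\phi$-smooth, its running time $T$ satisfies $\mathbf E[T^j]\le(S\phi)^{O(1)}$ for every fixed integer $j\ge1$.*

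**Proof.** By (1), rounding changes each cost by at most $2S^3/G$. An optimal member of $X(\theta)$ therefore meets the threshold of Step 2, and every solution that meets it is $(8S^3/G)$-optimal in $X$. The procedure stops at the latest when $G\ge|X|$. This proves correctness.

Step 2 is a depth-first search that extends a partial path only if its length plus the remaining distance meets the threshold. It never enters a dead end. Hence, for some integer constant $\alpha$, all rounds up to the one with value $G$ take time at most $(SG)^\alpha$.

Apply Theorem 1 with $k=4(\alpha j+1)$, and put $G_0=S^{1+C(k-1)}$. If a round with $G\ge G_0$ fails to deliver a solution, then the $(8S^3/G)$-optimal solutions have more than $S^{C(k-1)}$ forms. This has probability at most $(S\phi)^C(8S^3/G)^{\alpha j+1}$. Summing over powers of two, we get
$$\mathbf E[T^j]\le(2SG_0)^{\alpha j}+\sum_{G\ge G_0}(2SG)^{\alpha j}(S\phi)^C(8S^3/G)^{\alpha j+1}\le(S\phi)^{O(1)}. \qquad\square$$

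Theorem 1 is applied here to the fixed set $X$. The subset $X(\theta)$ may depend on the data, so the DP is free to sort the jobs.

### 3.3. WCT, WET, CONT and HP

In WCT, jobs with processing times $t_i$ and weights $w_i$ are scheduled on $m$ identical machines to minimize $\sum_iw_iC_i$, where $C_i$ is the completion time of job $i$. In WET there is one machine, and job $i$ pays $w_i$ times the distance from $C_i$ to a common due date of at least $\sum_it_i$. In CONT there is one machine, each $t_i$ is chosen in $[0,u_i]$, and the cost is $\sum_iw_iC_i+\sum_iv_i(u_i-t_i)$.

**Theorem 4.** *EXACT solves each of the following problems optimally, and every fixed moment of its running time is polynomial in $n$ and $\phi$:*

(a) *WCT on a fixed number $m$ of machines, with $(t,w)$ $\phi$-smooth;*

(b) *WET, with $(t,w)$ $\phi$-smooth;*

(c) *CONT, with $(u,v,w)$ $\phi$-smooth;*

(d) *HP minimization, with $(q,r)$ $\phi$-smooth and with $p$ and any additive constant fixed arbitrarily in advance.*

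**Proof.** Call a sequence of jobs a *closed chain* if it contributes $\sum t_iw_j$ to the cost, where the sum is over pairs in which $i$ precedes or equals $j$. Call it an *open chain* if the terms with $i=j$ are omitted. If $i$ immediately precedes $j$ in a closed chain, then
$$\frac{\partial f}{\partial w_j}-\frac{\partial f}{\partial w_i}=t_j,\qquad \frac{\partial f}{\partial t_i}-\frac{\partial f}{\partial t_j}=w_i .$$
Moreover, $\partial f/\partial w_j=t_j$ for the first job and $\partial f/\partial t_j=w_j$ for the last. In an open chain, the four right sides become $t_i$, $w_j$, $0$ and $0$.

A chain of $l$ jobs thus gives $2l$ laws with $s=2$. Their left sides are independent, since they form two triangular systems with unit diagonal. A coordinate absent from the cost gives the law that its partial derivative is zero. Hence any family whose costs are sums of chains on disjoint coordinates, plus constants, is local. We may take $S=\max\{3n,m!\}$, with $m=1$ outside part (a).

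(a) Let $X$ be the set of all schedules without idle time. Each machine is a closed chain. The form records which jobs precede which on a common machine, so at most $m!$ schedules share it.

(b) Some optimal schedule consists of a block ending at the due date and a block starting there [12]. Let $X$ be the set of these schedules. The second block is a closed chain, and the first, read backward, is an open chain. The form determines the schedule, since the terms $t_iw_i$ identify the second block.

(c) For a fixed sequence, the cost is linear in the $t_i$. We may therefore take $t_i\in\{0,u_i\}$ and put the jobs with $t_i=0$ first. A solution is then a sequence of uncompressed jobs, which is a closed chain in $(u,w)$. Each compressed job contributes $u_iv_i$, a closed chain of length one in $(u,v)$. Again the form determines the solution.

(d) The indices with $x_i=1$ form an open chain in $(q,r)$, and $K_x$ absorbs the remaining terms. The form determines $x$, except that $n+1$ vectors share the zero form.

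It remains to give the DP. In (a)–(c), Smith's interchange argument [19] shows that each chain may be taken in nondecreasing order of the ratio of processing time to weight. Sort the jobs in this way using $\theta$, and let $X(\theta)$ consist of the solutions that follow the resulting order. In (d), use the given order.

A node records the number of jobs decided and the rounded load of each machine, of each block, of the uncompressed jobs, or of the selected $q_i$, as the case may be. An arc decides the next job, and its length is the resulting change in rounded cost. There are $O(n(nG+1)^{\max\{m,2\}})$ nodes. Theorem 3 now applies. □

### 3.4. CTV and AWCTV

Here the jobs are sequenced on one machine without idle time. Up to a constant factor, the cost is
$$f=\sum_iw_i(C_i-\bar C)^2,\qquad \bar C=\frac1W\sum_iw_iC_i,\qquad W=\sum_iw_i .$$
The weights are *agreeable* if $t_i<t_j$ implies $w_i\ge w_j$. CTV is the case of unit weights. Only the processing times are random.

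**Theorem 5.** *For $\phi$-smooth processing times, EXACT solves CTV optimally, and every fixed moment of its running time is polynomial in $n$ and $\phi$. The same holds for AWCTV, with moments polynomial in $n$, $\phi$ and $\omega$, if the weights are fixed integers in $[1,\omega]$ that are agreeable with probability one.*

**Proof.** Assume $n\ge2$, and let $X$ be the set of all $n!$ sequences. Consider one of them and number the jobs by position. Since $\sum_iw_i(C_i-\bar C)=0$, we have
$$g_j:=\frac{\partial f}{\partial t_j}=2\sum_{i\ge j}w_i(C_i-\bar C).$$
Put $g_{n+1}=0$. Then $(g_j-g_{j+1})/w_j=2(C_j-\bar C)$ for all $j$. Taking differences, we obtain
$$g_1=0,\qquad w_{j-1}(g_j-g_{j+1})-w_j(g_{j-1}-g_j)=2w_{j-1}w_jt_j\quad(2\le j\le n). \tag{4}$$
These are $n$ laws with $s=3$ and $S=2n\omega^2$.

To see that their left sides are independent, suppose that they all vanish on a vector $g$. Then $g_j-g_{j+1}=\kappa w_j$ for some $\kappa$ and all $j$. Summing gives $\kappa W=g_1-g_{n+1}=0$, so $g=0$. This proves (L2). The cost has no linear part, and for $i\le j$ its Hessian entry is
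$$\frac2W\Big(\sum_{l<i}w_l\Big)\Big(\sum_{l\ge j}w_l\Big)\le S,$$
so (L1) holds as well.

The first job corresponds to the only zero row of the Hessian. By (4), the inverse of the remaining block is tridiagonal in the order of the sequence, with nonzero entries beside the diagonal. The form therefore determines the order of the other jobs up to reversal, and at most two sequences share it.

For the DP, renumber the jobs by nondecreasing processing time, breaking ties by nonincreasing weight. Some optimal sequence is V-shaped: it arises from job 1 by attaching jobs $2,\dots,n$ in turn at the front or the back. This is due to Eilon and Chowdhury [9] for CTV and to Cai [8] for agreeable weights; the case of ties follows by continuity. Let $X(\theta)$ be the set of these $2^{n-1}$ sequences.

Work with the rounded times. A node $(i,\mu)$ records the value $\mu=\sum w_lC_l$ for the block of jobs $1,\dots,i$, started at time zero. The total time $P_i$ and total weight $W_i$ of the block depend only on $i$. Let the next job have time $t$ and weight $w$.

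- Attaching it at the back adds $w(P_i+t)$ to $\mu$ and $w(P_i+t)^2$ to $\sum w_lC_l^2$.
- Attaching it at the front adds $(W_i+w)t$ to $\mu$ and $2t\mu+(W_i+w)t^2$ to $\sum w_lC_l^2$.

Use the increase in $\sum w_lC_l^2$ as the arc length, with a single arc for job 1. Join $(n,\mu)$ to the sink by an arc of length $-\mu^2/W$. The length of each path is then the rounded cost of its sequence. Since $\mu$ is a multiple of $1/G$ in $[0,n^2\omega]$, the network has size $(SG)^{O(1)}$. Theorem 3 completes the proof. □

### 3.5. Remarks

1. Real arithmetic is not essential. Suppose that the input is a $\phi$-smooth $\theta$ rounded up to $b$ binary places, for any $b\ge1$. Run EXACT on this input, but deliver a shortest path as soon as $G=2^b$, when the DP is exact. In earlier rounds, (1) shows that every listed solution is $(12S^3/G)$-optimal at $\theta$. The proof of Theorem 3 is otherwise unchanged. The scheduling results therefore also hold for bit operations, with an extra factor polynomial in $b$.

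2. Theorem 1 applies to WCT with any number of machines, but $m$ must be fixed in Theorem 4(a). Otherwise, Markov's inequality and Theorem 2 would give a randomized pseudo-polynomial algorithm for a strongly NP-hard problem.

3. The degrees of our polynomials are large, and we have not tried to reduce them. For WCT and WET, the proof needs both the times and the weights to be perturbed. It also needs the feasible set to be fixed in advance, so it does not cover knapsack constraints on the random data.

## 4. Conclusion

The six problems of [10] share an HP representation and an approximation method, but they respond differently to noise. WCT, WET, CONT and CTV, as well as AWCTV with polynomially bounded integer weights, can be solved exactly in smoothed polynomial time. MAKS retains exponentially many near-optimal solutions in expectation. The difference is that the gradients of the first five costs are completely determined by local laws. Theorem 1 uses no other feature of scheduling, so it applies to any family of quadratic objectives that satisfies (L1) and (L2).
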